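# Optimistic Posterior Sampling for Stochastic Shortest Path: Minimax Regret up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in a stochastic shortest path (SSP) problem with $S$ states, $A$ actions, unknown transitions, and optimal expected cost at most $B_\star$. Xu, Wei and Chen recently gave an optimistic posterior-sampling algorithm with regret $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ over $K$ episodes. Their theorem requires a known $B_\star$ and strictly positive costs, and its leading term hides logarithms of $S$, $A$, $K$ and the minimum cost. We give a posterior-sampling algorithm whose regret is, with probability $1-\delta$,
$$O\Big(B_\star\sqrt{SAK\log(2/\delta)}+B_\star SA\log^{11}(2SAB_\star/\delta)\Big).$$
A lower bound shows that the leading term is optimal up to an absolute constant, including its dependence on $\delta$. For $\delta=1/2$, the expected regret has leading term $O(B_\star\sqrt{SAK})$. The bound does not involve the minimum cost or any hitting time, even inside a logarithm. Zero costs are allowed, and the algorithm knows neither $B_\star$ nor $K$.

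## 1 Introduction

In the stochastic shortest path (SSP) problem, an agent pays a cost at each step until it arrives at a goal state. Finite-horizon and discounted problems are special cases. Nothing limits the length of an episode, so a learner may take arbitrarily many steps while paying very little. Union bounds over time are therefore expensive.

Optimism in the face of uncertainty (OFU) attains the leading term $\tilde O(B_\star\sqrt{SAK})$ [5, 8, 17], against a lower bound of $\Omega(B_\star\sqrt{SAK})$ [9]. Posterior sampling (PS) was first analyzed for SSP in [12], with an extra factor $\sqrt S$. Xu, Wei and Chen [20] matched the best OFU rate with their algorithm OPSRL-SSP. Table 1 summarizes these results.

Each of these upper bounds exceeds the lower bound by a factor that grows with $K$. Even the bounds called horizon-free diverge as the minimum cost $c_{\min}$ tends to zero, or as the optimal expected hitting time $T_\star$ grows. This raises the following question.

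> **Can posterior sampling, or any other method, attain the minimax regret of SSP up to an absolute constant?**

We show that it can. Our algorithm, Ladder-OPSRL, keeps the pseudo-state and the inflated Dirichlet posterior of [20] and adds three mechanisms. First, each state-action pair has a ladder of posteriors, along which the pseudo-count falls geometrically and the inflation rises linearly. Second, the planner uses a lower quartile of the samples at each level and takes the least optimistic level. Third, the value function only increases within a phase. The contributions are the following.

- **The exact order of the leading term.** We prove an upper bound with leading term $O(B_\star\sqrt{SAK\log(2/\delta)})$ and a matching lower bound.
- **No horizon and no prior knowledge.** The bound contains neither $c_{\min}$ nor $T_\star$. It holds under the standing assumption of [20] alone, without their hypotheses that $c_{\min}>0$ and that $B_\star$ is known.
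- **A nearly linear additive term.** The additive term falls from $\tilde O(B_\star S^2A)$ to $\tilde O(B_\star SA)$, the order conjectured in [17]. The leading term therefore dominates after $SA$ times polylogarithmically many episodes.

**Table 1.** Regret bounds for tabular SSP. Earlier upper bounds are stated for $c_{\min}>0$. The bound for PSRL-SSP is Bayesian.

| Algorithm | Approach | Regret | Dependence on $1/c_{\min}$ |
|---|---|---|---|
| EB-SSP [17], SVI-SSP [5], known $B_\star$ | OFU | $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ | logarithmic |
| EB-SSP [17], unknown $B_\star$ | OFU | $\tilde O(B_\star\sqrt{SAK}+B_\star^3S^3A)$ | logarithmic |
| PSRL-SSP [12] | PS | $\tilde O(B_\star S\sqrt{AK}+S^2A\sqrt{B_\star^3/c_{\min}})$ | polynomial |
| OPSRL-SSP [20], known $B_\star$ | PS | $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ | logarithmic |
| **Theorem 1**, unknown $B_\star$ | PS | $O(B_\star\sqrt{SAK\log(2/\delta)})+\tilde O(B_\star SA)$ | none |
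| **Theorem 2** | lower bound | $\Omega(B_\star\sqrt{SAK\log(1/\delta)})$ | |

**Related Work.** In bandits, the logarithm in the minimax rate was removed by MOSS [3], and for Thompson sampling by MOTS [13]. The closest result for MDPs is due to Zamir, Boone, Zurek and Chen [21]. They obtain expected regret $O(\sqrt{H^3SAK})$ for large $K$ in time-inhomogeneous MDPs of horizon $H$, using a MOSS bonus that adapts to estimated variances. Our ladder produces a width of that type through sampling. Paying for small failures of optimism with the total variance also underlies quasi-optimism [15]. For time-homogeneous finite-horizon MDPs with returns in $[0,1]$, a bound $O(\sqrt{SAK})$ is impossible [7]. This is consistent with Theorem 1, because embedding such an MDP in an SSP multiplies the number of states by $H$.

Inflated posteriors with several samples come from [2], and the pseudo-state prior from [18, 19, 20]. Posterior quantiles computed from incrementally drawn weights appear in [19]. Goo and Hong [11] prove near-minimax Bayesian regret for finite-horizon posterior sampling.

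Regret completely independent of a finite horizon was obtained in [23, 24], most recently $\tilde O(\sqrt{SAK}+S^8A^3)$. We borrow their strategy of bounding the ratio between the last and the first useful sample size. Monotone values and clipped variances also appear in [24]. For SSP, horizon-free regret without prior knowledge is impossible over all nonnegative cost functions [6]. That class contains loops that cost nothing and never terminate, which the assumption of [20] excludes. We also use the doubling of a value bound from [17], a leave-one-out argument in the manner of [1], and the idea from [22] of concentrating jointly over all pairs, which removed the burn-in for time-inhomogeneous MDPs.

## 2 Preliminaries

### 2.1 Stochastic Shortest Path

An instance has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, an initial state $s_{init}$, and a goal $g\notin\mathcal S$. Put $\mathcal S^+=\mathcal S\cup\{g\}$. A pair $z=(s,a)$ has a known cost $c_z\in[0,1]$ and an unknown successor distribution $p_z$ on $\mathcal S^+$. We write $p_zf$ and $\mathrm{Var}_z(f)$ for the mean and variance of $f$ under $p_z$. A stationary deterministic policy is *proper* if it reaches $g$ almost surely from every state. The optimal expected cost is $V^\star$, with $V^\star(g)=0$.

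### 2.2 Assumptions and Regret Definition

We use the assumption of [20].

**Assumption 1.** (i) Some policy is proper. (ii) Every improper policy has infinite expected cost from some state. (iii) $B_\star\ge\max\{1,\max_sV^\star(s)\}$.

Under it, $V^\star(s)=\min_a\{c_{s,a}+p_{s,a}V^\star\}$ [4]. Each episode runs from $s_{init}$ to $g$. The regret $R_K$ is the total cost of the first $K$ episodes minus $KV^\star(s_{init})$.

### 2.3 Empirical Counts and Posterior Model

A *$\kappa$-weight* is a Gamma variable with shape $1/\kappa$ and scale $\kappa$. It has mean $1$ and variance $\kappa$. Let $s_0\notin\mathcal S^+$ be a pseudo-state. Given observed successors $Y_1,\dots,Y_n$, take independent $\kappa$-weights $\gamma_1,\dots,\gamma_n$, and let $\gamma_0$ be a sum of $\alpha$ further ones. Then
$$\tilde p=\frac{\gamma_0\mathbf 1_{s_0}+\sum_{i=1}^n\gamma_i\mathbf 1_{Y_i}}{\gamma_0+\sum_{i=1}^n\gamma_i}\tag{1}$$
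is a Dirichlet vector. Its parameter is $\alpha/\kappa$ at $s_0$ and the transition count divided by $\kappa$ elsewhere. This is the posterior of [20] with pseudo-count $\alpha$ and inflation $\kappa$. We keep the old weights when new observations arrive.

## 3 The Ladder-OPSRL Algorithm

### 3.1 Algorithm Design

The algorithm works in phases. A phase has a value cap $b$ and a budget $k$, both powers of two. For a sufficiently large absolute constant $C_0$, set
$$L=\lceil\log(2/\delta)\rceil,\qquad \iota=\lceil C_0\log(2SAbk/\delta)\rceil .$$
The levels are $\ell=0,1,\dots,\log_2k$, with
$$\kappa_\ell=J_\ell=3600(L+\ell),\qquad \alpha_\ell=\big\lceil2^{-\ell}\sqrt{k/(SA)}\big\rceil+\iota^4 .$$
For each pair $z$, level $\ell$ and index $j\le J_\ell$, let $\tilde p^{\ell,j}_{z,n}$ be the sample (1) formed from the first $n$ successors of $z$ in the phase. It uses parameters $(\alpha_\ell,\kappa_\ell)$ and its own independent weights $\gamma^{\ell,j}_{z,i}$.

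Write $\mathrm{qt}_j$ for the $(J_\ell/4)$-th smallest of $J_\ell$ numbers. For a function $V$ on $\mathcal S^+$, extended by $V(s_0)=-2b$, define
$$Q_{z,n}(V)=c_z+\max_\ell\ \mathrm{qt}_j\ \tilde p^{\ell,j}_{z,n}V .$$

**Algorithm 1 (Ladder-OPSRL).** Input $\delta$, and set $b=k=1$.

1. Start a phase in the current state. Discard all data, draw the weights $\gamma_{z,0}^{\ell,j}$, and set $V=0$ and $n(z)=0$ for all $z$.
2. In state $s$, play an action $a$ minimizing $Q_{(s,a),n(s,a)}(V)$. Observe the successor and draw its weights. If it is $g$, begin the next episode.
3. If the number of visits to $(s,a)$ in this phase is now a power of two, set $n(s,a)$ to that number. Then replace $V$ by the limit of the iteration
$$V(x)\leftarrow\max\Big\{V(x),\ \min\big\{b,\ \min_{a'}Q_{(x,a'),n(x,a')}(V)\big\}\Big\},\qquad x\in\mathcal S .$$
4. If $\max_xV(x)=b$, double $b$ and go to 1. Otherwise, if the cost of the phase plus $b$ times its number of completed episodes is at least $bk$, double $k$ and go to 1. Otherwise go to 2.

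**The Ladder.** Suppose the successor value has variance $\sigma^2$. Level $\ell$ then undershoots its mean by about $\sqrt{(L+\ell)\sigma^2/n}+\alpha_\ell b/n$. Low levels are confident only to order $L$, but their large pseudo-counts keep their errors small. High levels are precise when data are scarce. Maximizing over $\ell$ selects a suitable level without estimating $\sigma^2$.

**Internal Planning.** The iteration is increasing and bounded, so it converges. As in [20], we analyze exact planning. Each pair has at most $\iota^2$ samples, and a sweep takes $O(\iota^2S^2A)$ operations.

### 3.2 Regret Analysis

For an absolute constant $C$, write
$$\mathcal R(B)=CB\sqrt{SAK\log(2/\delta)}+CBSA\log^{11}(2SAB/\delta).$$

**Theorem 1 (Regret Bound of Ladder-OPSRL).** *Let Assumption 1 hold and let $\delta\in(0,1)$. Every episode of Algorithm 1 ends almost surely, and for every $K\ge1$,*
$$\mathbb P\big(R_K\le\mathcal R(B_\star)\big)\ge1-\delta,\qquad \mathbb E R_K\le\mathcal R(B_\star).$$

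**Theorem 2 (Lower Bound).** *Let $A\ge2$, $SA\ge400$, $B_\star\ge2$, $\delta\le1/8$ and $K\ge SA\log(1/\delta)$. For every algorithm there is an instance satisfying Assumption 1 on which*
$$\mathbb P\Big(R_K\ge\tfrac1{15}B_\star\sqrt{SAK\log(1/\delta)}\Big)>\delta .$$

**Remark 1 (Minimax Optimality).** The two theorems agree up to an absolute constant once $K\ge SA\log^{22}(2SAB_\star/\delta)$. With $\delta=1/2$, Theorem 1 also matches the expected-regret lower bound of [9] up to a constant.

**Extension to Zero-Cost Loops.** Theorem 1 already covers zero costs. If Assumption 1(ii) fails, the usual cost perturbation [9, 17, 20] applies, and it now introduces no factor $\log(1/\epsilon)$.

**Corollary 3.** *Drop Assumption 1(ii), and let $V^\star$ and $T_\star$ be the value and the largest expected hitting time of an optimal proper policy. Run Algorithm 1 with costs $\max\{c_z,\epsilon\}$, where $0<\epsilon\le1$. With probability at least $1-\delta$, $R_K\le\mathcal R(B_\star+\epsilon T_\star)+K\epsilon T_\star$.*

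### 3.3 Proof Sketch for Theorem 1

We analyze one phase against $F$, the optimal value when the agent may stop at cost $b$. Complete proofs are in Appendices A, B and D.

**Approximate Optimism.** The low levels fail too often for $V\le F$ to hold. We prove instead that $V\le F+W$, where $W$ accumulates their failures along an optimal policy. The total variance of that policy is at most $b^2$, which gives $k\,\mathbb EW(s_{init})=O(\delta b\sqrt{SAk})$.

**Step 1: Removing the Horizon.** Let $\rho_z$ be the capped cost of playing $z$ and returning to its state. Sample sizes below $\iota^3b/\rho_z$ never change $V$, and sizes above $e^\iota b/\rho_z$ are unlikely to be reached. Only $O(\iota)$ doublings per pair matter, however small $\rho_z$ is.

**Step 2: The Leading Term.** For the fixed function $F$, the widths of the best levels form geometric series. Their total has leading term $O(b\sqrt{SAkL})$.

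**Step 3: Chaining and Self-Bounding.** The planner's function depends on the samples. We write $F-V$ as a sum of increments over a dyadic tree of time intervals. Since $V$ is monotone, the increments at each depth have total $\ell_1$ norm at most $Sb$. We prove a uniform concentration bound whose price is this norm plus a multiscale variance. A convex potential bounds that variance by Bellman residuals, which closes a self-bounding inequality.

## 4 Conclusion

After nearly linearly many episodes, the minimax regret of tabular SSP at confidence $1-\delta$ is $\Theta(B_\star\sqrt{SAK\log(1/\delta)})$. Optimistic posterior sampling attains it without prior knowledge and without dependence on the horizon. The result is theoretical: the constants are large and the exponent $11$ is not optimized. The exact logarithmic order of the additive term remains open.

## References

1. A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
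2. S. Agrawal, R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.
3. J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
4. D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. Math. Oper. Res., 1991.
5. L. Chen, M. Jafarnia-Jahromi, R. Jain, H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. NeurIPS, 2021.
6. L. Chen, A. Tirinzoni, M. Pirotta, A. Lazaric. Reaching goals is hard: settling the sample complexity of the stochastic shortest path. ALT, 2023.
7. Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737.
8. A. Cohen, Y. Efroni, Y. Mansour, A. Rosenberg. Minimax regret for stochastic shortest path. NeurIPS, 2021.
9. A. Cohen, H. Kaplan, Y. Mansour, A. Rosenberg. Near-optimal regret bounds for stochastic shortest path. ICML, 2020.
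10. S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
11. T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
12. M. Jafarnia-Jahromi, L. Chen, R. Jain, H. Luo. Online learning for stochastic shortest path model via posterior sampling. arXiv:2106.05335.
13. T. Jin, P. Xu, J. Shi, X. Xiao, Q. Gu. MOTS: minimax optimal Thompson sampling. ICML, 2021.
14. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
15. H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
16. I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics, 2010.
17. J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. NeurIPS, 2021.
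18. D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. NeurIPS, 2022.
19. D. Tiapkin et al. From Dirichlet to Rubin: optimistic exploration in RL without bonuses. ICML, 2022.
20. Y. Xu, X. Wei, C. Chen. OPSRL-SSP: optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337.
21. G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.
22. Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
23. Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
24. R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

# Appendix

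## A Notation and Preliminaries

We stop the run after episode $K$. Until the proof of Theorem 1, we fix one phase $(b,k)$ and condition on everything before it.

Number its steps $t=1,\dots,T$. At step $t$ the pair $z_t=(s_t,a_t)$ is played using the function $V_t$, and the successor is $y_t$. Thus $s_{t+1}=y_t$, except that $s_{t+1}=s_{init}$ if $y_t=g$. The function left at the end is $V_{T+1}$. A *block* is a maximal run of steps with the same $V_t$. Block starts are stopping times.

Let $n_z$ count the visits to $z$ in the phase. Let $m_I$ count the episodes completed in an interval $I$, and let $m$ count those in the whole phase. The stopping rule gives
$$\sum_tc_{z_t}+bm\le3bk.\tag{2}$$
For $I=[t_1,t_2]$ and any $f$,
$$\sum_{t\in I}\big(f(y_t)-f(s_t)\big)=f(s_{t_2+1})-f(s_{t_1})+m_I\big(f(g)-f(s_{init})\big).\tag{3}$$
We draw in advance an infinite sequence of successors $Y_{z,i}$ and weights for each pair, called its *tape*, and reveal one entry per visit. Different tapes are independent.

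Within a phase, $C$ denotes absolute constants that do not depend on $C_0$. We choose $C_0$ last. Hence $\iota$ exceeds any such constant, $\kappa_\ell\le\iota$, and there are at most $\iota$ levels. Also, each fixed polynomial in $S,A,b,k,1/\delta,\iota$ occurring below is at most $e^{\iota/2}$. An event is *typical* if it fails with probability at most $e^{-\iota}$ times such a polynomial.

Put
$$\nu=b\sqrt{k/(SA)},\qquad\lambda_\ell=\alpha_\ell b,\qquad\Theta=b\sqrt{SAkL}+\iota^{10}bSA .$$
The state of a pair $z$ is always denoted $s$. Define $r_z(f)=c_z+p_zf-f(s)$ and
$$\Gamma^{\ell,j}_{z,n}=\sum_{i=1}^n\gamma^{\ell,j}_{z,i},\qquad D^{\ell,j}_{z,n}(f)=\sum_{i=1}^n\gamma^{\ell,j}_{z,i}\big(f(Y_{z,i})-p_zf\big),$$
$$G^{\ell,j}_{z,n}(f)=\sum_{i=1}^n\gamma^{\ell,j}_{z,i}\big(c_z+f(Y_{z,i})-f(s)\big)=\Gamma^{\ell,j}_{z,n}\,r_z(f)+D^{\ell,j}_{z,n}(f).\tag{4}$$

For $x\in\mathcal S^+$, let $U_x$ be the capped cost of reaching $x$. Its boundary values are $U_x(x)=0$ and, if $x\ne g$, $U_x(g)=b$. At the other states it is the increasing limit of value iteration from zero for
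$$U_x(y)=\min\big\{b,\ \min_a(c_{y,a}+p_{y,a}U_x)\big\}.$$
In particular, $r_z(U_x)\ge0$ for all $z$ and $x$. Set
$$F=U_g,\qquad\sigma_z^2=\mathrm{Var}_z(F),\qquad\rho_z=c_z+p_zU_s,\qquad N_z=e^\iota b/\rho_z .$$
Induction on the iterates gives $F\le V^\star$. Bounding $\sigma_z^2$ by the second moment about $F(s)$ and using $r_z(F)\ge0$ gives
$$\sigma_z^2\le p_zF^2-F(s)^2+2bc_z.\tag{5}$$

**Lemma A.1.** *For every pair $z$ and every $y\in\mathcal S^+$, we have $0<\rho_z\le2b$ and*
$$p_z(y)\max\big\{U_s(y),\ U_y(s),\ |F(y)-F(s)|\big\}\le\rho_z .$$

*Proof.* Clearly $\rho_z\le2b$. Suppose $\rho_z=0$. Then every state of $\{U_s=0\}\subseteq\mathcal S$ has a zero-cost action that stays in this set. Using these actions there and a proper policy elsewhere gives an improper policy with finite cost from every state. This contradicts Assumption 1.

Next we show that $U_x(y)\le U_s(y)+U_x(s)$ for all $x,y\in\mathcal S^+$. Every iterate defining $U_x$ is bounded by the right side at $y\in\{s,x,g\}$. At the other states, the equation for $U_s$ preserves this bound from one iterate to the next.

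For $y\ne s$, this triangle inequality gives
$$U_y(s)\le c_z+\sum_{y'\ne y}p_z(y')\big(U_s(y')+U_y(s)\big)\le\rho_z+(1-p_z(y))U_y(s).$$
So $p_z(y)U_y(s)\le\rho_z$. The bound $p_z(y)U_s(y)\le\rho_z$ is immediate. Finally, the triangle inequality with $x=g$, together with $F=U_g$, gives $|F(y)-F(s)|\le\max\{U_s(y),U_y(s)\}$. ∎

## B Detailed Proofs for Ladder-OPSRL

### B.1 Concentration Events

Let $\phi(x)=4x-x^2/b$. Its derivative lies in $[2,4]$ on $[0,b]$.

**Lemma B.1.** *The phase is almost surely finite. Typically, the following hold for all $z,\ell,j,n$.*

- (E1) $\gamma^{\ell,j}_{z,0}\in[\alpha_\ell/2,2\alpha_\ell]$, *and* $\Gamma^{\ell,j}_{z,n}\ge n/2$ *if* $n\ge\iota^3/2$.
- (E2) $|D^{\ell,j}_{z,n}(F)|\le n\sigma_z^2/\mu+8\iota^2\mu$ *for* $\mu\in\{16b,\ b+\nu\}$.
- (E3) $\sum_{i=1}^n\gamma^{\ell,j}_{z,i}\big(c_z+4U_s(Y_{z,i})\big)\le8n\rho_z+40\iota^2b$.
- (E4) $G^{\ell,j}_{z,n}(\phi(U_x))\le256\iota^2b$ *for every $x$ with* $r_z(U_x)=0$.
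- (E5) $n_z\le N_z$.
- (E6) $\sum_t\sigma^2_{z_t}\le Cb^2(k+\iota)$.

*Proof.* For (E1)–(E4), apply Lemma D.1(b) with failure probability $e^{-\iota}$ and take a union bound. Let $Y\sim p_z$.

For (E1), take $X=\pm1$ and $\mu=4$. For (E2), take $X=\pm(F(Y)-p_zF)$. For (E3), take $X=c_z+4U_s(Y)\in[0,5b]$ and $\mu=5b$.

For (E4), take $X=c_z+\phi(U_x(Y))-\phi(U_x(s))$ and put $q=\mathbb E(U_x(Y)-U_x(s))^2$. Since $p_zU_x-U_x(s)=-c_z$,
$$\mathbb EX\le-c_z-q/b,\qquad\mathbb EX^2\le2c_z^2+32q\le-32b\,\mathbb EX .$$
Now use $\mu=32b$.

For (E5), equations (2) and (3) bound every partial sum of $c_{z_t}+U_s(y_t)-U_s(s_t)$ by $4bk$. The conditional mean of a term is $r_{z_t}(U_s)\ge0$, and it equals $\rho_z$ when $z_t=z$. Optional stopping and monotone convergence give $\rho_z\mathbb En_z\le4bk$. This proves finiteness, and Markov's inequality gives (E5).

For (E6), sum (5) over the steps. The martingale differences $p_{z_t}F^2-F(y_t)^2$ have conditional variance at most $4b^2\sigma_{z_t}^2$. Lemma D.1(a) with $\mu=8b^2$, together with (2) and (3), gives
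$$\sum_t\sigma_{z_t}^2\le\tfrac12\sum_t\sigma_{z_t}^2+8b^2\iota+b^2+6b^2k.\qquad∎$$

We next treat functions that depend on the data. For $u$ with $u(g)=0$, define the norm
$$\|u\|_\circ=\max\Big\{\frac{\|u\|_\infty}b,\ \max_{z,y}\frac{p_z(y)|u(y)-u(s)|}{8\rho_z}\Big\}.$$
Let $\epsilon_i=2^{-i}b$ for $0\le i\le i_0=\lceil\log_2S\rceil$, and let $\epsilon_{i_0+1}=0$. Write $[x]_\epsilon$ for $x$ clipped to $[-\epsilon,\epsilon]$, and put
$$\chi_i(x)=[x]_{\epsilon_i}-[x]_{\epsilon_{i+1}},\qquad\mathcal H_z(u)=\sum_{i=0}^{i_0}\frac{\mathrm{Var}_z(\chi_i(u))}{\epsilon_i}.$$
Each $\chi_i$ is nondecreasing, $1$-Lipschitz, and bounded by $\epsilon_i$ in absolute value.

**Lemma B.2 (Uniform Concentration).** *Typically, the following hold for all $u$ with $u(g)=0$ and $\|u\|_\circ\le1$.*

*(a) There are $\xi_z(u)\ge0$ with $\sum_z\xi_z(u)\le C\iota^7(\|u\|_1+b)$ such that, for all $z,\ell,j$ and $n\le N_z$,*
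$$|D^{\ell,j}_{z,n}(u)|\le\iota^{-5}n\mathcal H_z(u)+C\iota^7b+\xi_z(u).$$

*(b) Let $\Phi$ be $1$-Lipschitz with $\Phi(0)=0$, and let the interval $I$ begin at one of the first $3\iota SA$ block starts. Then*
$$\sum_{t\in I}\big(p_{z_t}\Phi(u)-\Phi(u(s_t))\big)\le\iota^{-5}\sum_{t\in I}\mathcal H_{z_t}(u)+C\iota^6(\|u\|_1+b)-m_I\Phi(u(s_{init})).$$

*Proof.* **Step 1: One sparse function.** Fix $\epsilon\in\{\epsilon_0,\dots,\epsilon_{i_0}\}$ and a function $f$ supported in a set of $d\ge1$ states, with $\|f\|_\infty\le\epsilon$ and $\|f\|_\circ\le1$. Let $x_z\ge0$ be the least number such that, for all $n,\ell,j$,
$$|D^{\ell,j}_{z,n}(f)|\le\frac{n\mathrm{Var}_z(f)}{\iota^5\epsilon}+8\iota^6\epsilon x_z .$$
The $x_z$ are independent. Lemma D.1(b) gives
$$\mathbb P(x_z>\iota+x)\le2\iota^2e^{-\iota-x}\le e^{-x}/(SA).$$
Hence $\mathbb Ee^{(x_z-\iota)_+/2}\le1+1/(SA)$. It follows that $\sum_z(x_z-\iota)_+\le2+10\iota d$, except with probability $e^{-5\iota d}$. On that event,
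$$|D^{\ell,j}_{z,n}(f)|\le\frac{n\mathrm{Var}_z(f)}{\iota^5\epsilon}+C\iota^7\epsilon+\xi_z,\qquad\sum_z\xi_z\le C\iota^7\epsilon d,\tag{6}$$
where $\xi_z=8\iota^6\epsilon(x_z-\iota)_+$. Now apply Lemma D.1(a) from each allowed block start. Except with probability $3\iota SAe^{-5\iota d}$, every allowed $I$ satisfies
$$\sum_{t\in I}\big(p_{z_t}f-f(y_t)\big)\le\sum_{t\in I}\frac{\mathrm{Var}_{z_t}(f)}{\iota^5\epsilon}+C\iota^6\epsilon d.\tag{7}$$

**Step 2: All sparse functions.** For a given $\epsilon$ and set of $d$ states, these functions lie in the unit ball of a $d$-dimensional normed space. By the volume bound, they contain an $e^{-3\iota}$-net for $\|\cdot\|_\circ$ of size at most $(3e^{3\iota})^d$. Over all sets of size $d$, this makes at most $e^{4\iota d}$ points. So (6) and (7) typically hold on all the nets.

Put $\psi_{z,i}=\rho_z(1/p_z(Y_{z,i})+S+1)$. Every $h$ with $h(g)=0$ satisfies
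$$|h(Y_{z,i})-p_zh|\le8\|h\|_\circ\psi_{z,i},\qquad\mathbb E\psi_{z,i}\le2(S+1)\rho_z .$$
Since $N_z\rho_z=e^\iota b$, Markov's inequality shows that typically
$$\sum_{z,\ell,j}\ \sum_{1\le i\le N_z}(1+\gamma^{\ell,j}_{z,i})\psi_{z,i}\le e^{2\iota}b .$$
Assume this and (E5), and let $n\le N_z$. Replacing $f$ by a nearest net point changes the left sides of (6) and (7) by at most $8e^{-\iota}b$. It changes $\mathrm{Var}_z(f)$ by at most $64\epsilon(S+1)\rho_ze^{-3\iota}$. Therefore the variance terms change by at most $64SA(S+1)e^{-2\iota}b$. Both errors are below $b/(2S)\le\epsilon$. Thus (6) and (7) hold for all such $f$, with a larger $C$.

**Step 3: Layers.** We have $u=\sum_i\chi_i(u)$. The support of $\chi_i(u)$ is $\{|u|>\epsilon_{i+1}\}$. If $d_i$ is its size, then
$$\sum_i\epsilon_i\le2b,\qquad\sum_i\epsilon_id_i\le4\|u\|_1+b .$$
Summing (6) over the layers proves (a).

For (b), write $\Phi(u)=\sum_if_i$ with $f_i=\Phi([u]_{\epsilon_i})-\Phi([u]_{\epsilon_{i+1}})$. We have $f_i(g)=0$ and $|f_i(x)-f_i(y)|\le|\chi_i(u(x))-\chi_i(u(y))|$. So the support, the two norms, and the variances of $f_i$ are no larger than those of $\chi_i(u)$. Sum (7) over $i$ and apply (3). ∎

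### B.2 Optimism Guarantee

We record two properties of the planner. Both follow from the continuity and monotonicity of $Q$.

- (P1) After each update, $\min\{b,\min_aQ_{(s,a),n(s,a)}(V)\}\le V(s)$ for all $s$. This also holds initially.
- (P2) If an update raises $V(s)$, the new function satisfies $V(s)\le Q_{(s,a),n(s,a)}(V)$ for every $a$.

**Lemma B.3 (Comparison).** *Assume (E1), and let $f\ge0$ on $\mathcal S^+$.*

*(a) If $\mathrm{qt}_jG^{\ell,j}_{z,n}(f)<\lambda_\ell/2$ for every $\ell$, then $Q_{z,n}(f)<f(s)$.*

*(b) If $Q_{z,n}(f)\le f(s)\le b$, then $\mathrm{qt}_jG^{\ell,j}_{z,n}(f)\le6\lambda_\ell$ for every $\ell$.*

*(c) Fix $t\le T+1$. Suppose that each $s\in\mathcal S$ either satisfies $f(s)\ge V_t(s)$, or has an action for which the hypothesis of (a) holds at all $n\in\{0,1,2,4,\dots\}$. Then $V_t\le f$.*

*Proof.* By (1), the quantity $c_z+\tilde p^{\ell,j}_{z,n}f-f(s)$ has the same sign as
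$$G^{\ell,j}_{z,n}(f)-\gamma^{\ell,j}_{z,0}\big(f(s)+2b-c_z\big).$$
The subtracted term is at least $\lambda_\ell/2$. It is at most $6\lambda_\ell$ if $f(s)\le b$. This proves (a) and (b).

For (c), induct over all planner iterates that lead to $V_t$. They are bounded by $V_t$, which handles states of the first kind. At a state of the second kind, $V\le f$ implies $Q_{z,n}(V)\le Q_{z,n}(f)<f(s)$. The next iterate is therefore also at most $f(s)$. ∎

Call a sample size $n$ *mature* for $z$ if $n\rho_z\ge\iota^3b$. Let $n_z^0$ be the least mature power of two. Then $n_z^0\ge\iota^3/2$ and $n_z^0\rho_z\le2\iota^3b$. Let $n_t$ be the value of $n(z_t)$ when step $t$ is chosen, and put $\bar n_t=\max\{n_t,n^0_{z_t}\}$.

**Lemma B.4 (Removing the Horizon).** *Assume (E1)–(E5), and let $t,t'\le T+1$.*

*(a) We have $\|V_t-V_{t'}\|_\circ\le1$, $\|F-V_t\|_\circ\le1$, and $r_z(V_t)\le4\rho_z$ for all $z$.*

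*(b) If $n$ is not mature for $z$, then $Q_{z,n}(V_t)<V_t(s)$.*

*(c) Each pair reaches at most $2\iota$ mature powers of two, and $\sum_{t:z_t=z}1/\bar n_t\le3\iota$. There are at most $3\iota SA$ blocks.*

*Proof.* Fix $x\in\mathcal S^+$ and let $f=V_t(x)+\phi(U_x)$. If $s=x$ or $U_x(s)=b$, then $f(s)\ge V_t(s)$. Any other state has an action with $r_z(U_x)=0$. There (E4) applies, because adding a constant to a function does not change $G$. Since $\lambda_\ell\ge\iota^4b$, Lemma B.3(c) gives
$$V_t(y)-V_t(x)\le4U_x(y)\qquad(x,y\in\mathcal S^+).\tag{8}$$
Together with Lemma A.1, this proves (a).

For immature $n$, (8) and (E3) give $G^{\ell,j}_{z,n}(V_t)\le8\iota^3b+40\iota^2b<\lambda_\ell/2$. This proves (b).

By (E5), the mature sizes reached satisfy $\iota^3b\le n\rho_z\le e^\iota b$. At most $2\iota$ powers of two lie in this range. Each such size $n$ is used for at most $n$ visits, and immature sizes are used for at most $n_z^0$ visits in total. This bounds the sum in (c). By (b) and (P1), an update to an immature size leaves $V$ unchanged. So there are at most $1+2\iota SA$ blocks. ∎

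**Proposition B.5 (Approximate Optimism).** *There is a random function $W:\mathcal S^+\to[0,b/4]$ with $k\,\mathbb EW(s_{init})\le C\delta\Theta$ such that, typically, $V_{T+1}\le F+W$.*

*Proof.* **Step 1: Local deficits.** Let $\mathcal S_0=\{s\in\mathcal S:F(s)<b\}$. For $s\in\mathcal S_0$, choose $z=(s,\pi(s))$ with $r_z(F)=0$. Define
$$\eta^0(s)=\sup_{n,\ell}\frac{\big(\mathrm{qt}_jD^{\ell,j}_{z,n}(F)-\lambda_\ell/4\big)_+}{n},$$
where $n$ ranges over the powers of two with $v=n\sigma_z^2\ge b^2$. An empty supremum is zero.

Apply Lemma D.2 with $x=L+\ell$ and $a=\lambda_\ell/8$, noting that $Cxb\le\lambda_\ell/8$. The term with index $(n,\ell)$ has expectation at most
$$Ce^{-L-\ell}\sigma_z^2\min\{v^{-1/2},\ v^{1/2}\lambda_\ell^{-2}\}.$$
The sum over $n$ is at most $Ce^{-L-\ell}\sigma_z^2/\lambda_\ell$. Since $\lambda_\ell\ge2^{-\ell}\nu$ and $2<e$, summing over $\ell$ gives $\mathbb E\eta^0(s)\le C\delta\sigma_z^2/\nu$.

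Let $\eta(s)$ be $\min\{\eta^0(s),\sigma_z^2/(16b)\}$ rounded up to a multiple of $\delta\sigma_z^2/(16bk)$, or zero if $\sigma_z=0$. It depends only on the tape of $z$ and takes at most $k/\delta+2$ values. Moreover,
$$\eta(s)\le\sigma_z^2/(8b),\qquad\mathbb E\eta(s)\le C\delta\sigma_z^2/\nu .$$
On (E2) with $\mu=16b$, we have $\eta^0(s)\le\sigma_z^2/(16b)$. We also have $D^{\ell,j}_{z,n}(F)\le\lambda_\ell/4$ whenever $n\sigma_z^2<b^2$. Thus, for all powers of two $n$ and all $\ell$,
$$\mathrm{qt}_jG^{\ell,j}_{z,n}(F)\le\lambda_\ell/4+n\eta(s).\tag{9}$$

**Step 2: Accumulating the deficits.** Treating $\eta$ as fixed, let $w(x)$ be its expected sum along a trajectory of $\pi$ from $x$ until the trajectory leaves $\mathcal S_0$. By (5) and $r_z(F)=0$, the function $2bF-F^2\in[0,b^2]$ drops in expectation by at least $\sigma_z^2$ at each such step. So the expected sum of the variances is at most $b^2$. Consequently
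$$0\le w\le b/8,\qquad\mathbb Ew(s_{init})\le C\delta b^2/\nu .$$
Put $W=2w-w^2/b$. The bound on its expectation follows from $kb^2/\nu=b\sqrt{SAk}$.

For $s\in\mathcal S_0$, we have $p_zw-w(s)=-\eta(s)$. Hence, for fixed $\eta$ and $Y\sim p_z$, the variable $X=W(Y)-W(s)$ satisfies
$$\mathbb EX\le-\eta(s)-\frac{\mathbb E(w(Y)-w(s))^2}{b}\le-\eta(s)-\frac{\mathbb EX^2}{4b}.$$

**Step 3: Leaving one tape out.** The function $W$ depends on the tape of $z$ only through $\eta(s)$. Condition on the other tapes. For each possible value of $\eta(s)$, apply Lemma D.1(b) with $\mu=4b$ to the function $W$ built from that value. A union bound shows that typically, for all $s\in\mathcal S_0$ and all $n,\ell,j$,
$$\sum_{i=1}^n\gamma^{\ell,j}_{z,i}\big(W(Y_{z,i})-W(s)\big)\le-n\eta(s)+32\iota^2b .$$
Adding (9) gives $\mathrm{qt}_jG^{\ell,j}_{z,n}(F+W)<\lambda_\ell/2$. On $\mathcal S\setminus\mathcal S_0$ we have $F+W\ge b$. Lemma B.3(c) completes the proof. ∎

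Let $\mathcal G$ be the intersection of the typical events of Lemmas B.1 and B.2 and Proposition B.5. Then $\mathbb P(\mathcal G^c)\le e^{-\iota/2}$.

### B.3 Derivation of the Regret Bound

Define
$$\beta_{z,n}=\min_\ell\big(6\lambda_\ell-\mathrm{qt}_jD^{\ell,j}_{z,n}(F)\big)_+,\qquad\mathcal B=\sum_z\sum_n\beta_{z,n},$$
where the inner sum is over the mature powers of two $n\le n_z$.

**Lemma B.6 (Leading Term).** *There is a variable $Z_0\ge0$ with $\mathbb EZ_0\le C\delta\Theta$ such that $\mathcal B\le C\Theta+Z_0$ on $\mathcal G$.*

*Proof.* Fix $z$ and write $v=n\sigma_z^2$. If $v<b^2$, the top level and (E2) give $\beta_{z,n}\le C\iota^4b$.

If $v\ge b^2$, take the least $\ell$ with $2^{-\ell}\nu\le\sqrt v$. It exists because $\nu/k\le b$, and it is not random. Then $\lambda_\ell\le\sqrt v+2\iota^4b$, and Lemma D.2 gives
$$\beta_{z,n}\le C\sqrt{Lv}+C\sqrt{\ell v}+C\iota^4b+v/\nu+(\omega_{z,n}-v/\nu)_+ .$$
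A level $\ell\ge1$ is chosen for at most two powers of two $n$, and for these $\sqrt v<2^{1-\ell}\nu$. So the terms $\sqrt{\ell v}$ sum to at most $C\nu$.

The last term has expectation at most $C\delta\min\{v^{1/2},\nu^2v^{-1/2}\}$. Let $Z_0$ be its sum over all pairs and all powers of two with $v\ge b^2$. Then $\mathbb EZ_0\le C\delta SA\nu\le C\delta\Theta$.

The terms $\sqrt{Lv}$ and $v/\nu$ form geometric series, and each pair has at most $2\iota$ sizes. Therefore
$$\mathcal B\le C\sum_z\Big(\sqrt{Ln_z\sigma_z^2}+\nu+\iota^5b+n_z\sigma_z^2/\nu\Big)+Z_0 .$$
Cauchy–Schwarz and (E6) bound the sum by $C\Theta$. ∎

**Lemma B.7 (Chaining and Self-Bounding).** *On $\mathcal G$,*
$$\sum_tr_{z_t}(F)\le C\big(\Theta+\mathcal B+kW(s_{init})\big).$$

*Proof.* **Step 1: The chain.** Let $M\le3\iota SA$ be the number of blocks, and let $\bar h=1+\lceil\log_2M\rceil\le\iota$. For $0\le h<\bar h$, divide the phase into groups of $2^h$ consecutive blocks, the last possibly shorter. Let $f_{t,h}$ be the value function in the last block of the group containing $t$, and put $f_{t,\bar h}=F$. Thus $f_{t,0}=V_t$ and $f_{t,\bar h-1}=V_T$.

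The increment $u_{t,h}=f_{t,h+1}-f_{t,h}$ is the same function $u_{I,h}$ for all $t$ in a group $I$ at depth $h$. It has $\|u_{I,h}\|_\circ\le1$ by Lemma B.4(a).

For $h<\bar h-1$, this increment is either zero or the increase of $V$ from the last block of $I$ to the last block of the next group. So it is nonnegative, and $\sum_I\|u_{I,h}\|_1\le Sb$. At depth $\bar h-1$ there is one increment, $F-V_T$. It has $\ell_1$ norm at most $Sb$ and is at least $-W$. Consequently
$$\sum_h\sum_I(\|u_{I,h}\|_1+b)\le4\iota^2bSA.\tag{10}$$

Define the seminorm $e_t(u)=\max|D^{\ell,j}_{z_t,n}(u)|/n$, where the maximum is over $\ell$, $j$ and $\bar n_t\le n\le N_{z_t}$. Put
$$o_t=\sum_{h<\bar h}e_t(u_{t,h}),\qquad\Delta_{t,h}=r_{z_t}(f_{t,h})-r_{z_t}(V_t),$$
$$\mathcal H=\sum_t\sum_{h<\bar h}\mathcal H_{z_t}(u_{t,h}),\qquad\Xi=\iota^{-5}\mathcal H+\Theta+\mathcal B+kW(s_{init}).$$
These quantities are finite, and $e_t(F-f_{t,h})\le o_t$ for every $h$.

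By Lemma B.2(a),
$$e_t(u_{t,h})\le\iota^{-5}\mathcal H_{z_t}(u_{t,h})+\frac{C\iota^7b+\xi_{z_t}(u_{t,h})}{\bar n_t}.$$
Sum this over $t$ and $h$, using Lemma B.4(c) and (10):
$$\sum_to_t\le\iota^{-5}\mathcal H+C\iota^9bSA+3\iota\sum_{h,I}\sum_z\xi_z(u_{I,h})\le C\Xi.\tag{11}$$
Next, $\Delta_{t,h+1}-\Delta_{t,h}=p_{z_t}u_{t,h}-u_{t,h}(s_t)$ and $\Delta_{t,0}=0$. Apply Lemma B.2(b) with $\Phi(x)=x$ to every group at depths below $h$. Since $m\le3k$, for each $h\le\bar h$,
$$\sum_t\Delta_{t,h}\le\iota^{-5}\mathcal H+C\iota^8bSA+3kW(s_{init})\le C\Xi.\tag{12}$$

**Step 2: Residuals of the played pairs.** For $t\le T$ we have $V_t<b$. So (P1) gives $Q_{z_t,n_t}(V_t)\le V_t(s_t)$. If $n_t$ is mature, Lemma B.3(b), (4) and (E1) imply
$$r_{z_t}(V_t)_+\le2\beta_{z_t,n_t}/n_t+2o_t .$$
By Lemma B.4(a), the visits to a pair at immature sizes contribute at most $4\rho_zn_z^0\le8\iota^3b$. Each mature size $n$ is used for at most $n$ visits. Therefore
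$$\sum_tr_{z_t}(V_t)_+\le2\mathcal B+2\sum_to_t+8\iota^3bSA\le C\Xi.\tag{13}$$

**Step 3: Absolute drifts.** We claim that
$$\Delta_{t,h}\ge-r_{z_t}(V_t)_+-2e_t(F)-2o_t.\tag{14}$$
For $h=\bar h$, this follows from $r_{z_t}(F)\ge0$. Otherwise $f_{t,h}=V_\tau$ for some $\tau\ge t$. If $V_\tau(s_t)=V_t(s_t)$, then $\Delta_{t,h}=p_{z_t}(V_\tau-V_t)\ge0$.

In the remaining case, consider the last update before step $\tau$ that raised $V(s_t)$. At that update, $n(z_t)$ had some value $n\ge n_t$. By (P2) and monotonicity, $V_\tau(s_t)\le Q_{z_t,n}(V_\tau)$. Lemma B.4(b) shows that $n$ is mature, so $\bar n_t\le n\le N_{z_t}$. By Lemma B.3(a), some $G^{\ell,j}_{z_t,n}(V_\tau)$ is positive. Then (4) and (E1) give
$$r_{z_t}(V_\tau)\ge-2e_t(V_\tau)\ge-2e_t(F)-2o_t,$$
which proves (14).

By (E2) with $\mu=b+\nu$, (E6) and Lemma B.4(c),
$$\sum_te_t(F)\le\frac{Cb^2(k+\iota)}{b+\nu}+24\iota^3SA(b+\nu)\le C\iota^3\Theta .$$
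Combine (11)–(14) with the identity $|x|=x+2(-x)_+$. This gives $\sum_t|\Delta_{t,h}|\le C\Xi+C\iota^3\Theta$ for every $h$. Hence
$$\sum_{t,h}|p_{z_t}u_{t,h}-u_{t,h}(s_t)|\le C\iota\,\Xi+C\iota^4\Theta.\tag{15}$$

**Step 4: Bounding the variances.** Let $\Phi_i(x)=\epsilon_i^{-1}\int_0^x\chi_i$. This function is nonnegative, convex and $1$-Lipschitz. Since $0\le\chi_i'\le1$,
$$\Phi_i(y)-\Phi_i(x)-\Phi_i'(x)(y-x)=\frac1{\epsilon_i}\int_x^y\big(\chi_i(v)-\chi_i(x)\big)\,dv\ge\frac{(\chi_i(y)-\chi_i(x))^2}{2\epsilon_i}.$$
Take $x=u(s)$ and $y=u(Y)$, and average over $Y\sim p_z$:
$$\frac{\mathrm{Var}_z(\chi_i(u))}{2\epsilon_i}\le p_z\Phi_i(u)-\Phi_i(u(s))+|p_zu-u(s)| .$$
Apply this with $z=z_t$ and $u=u_{t,h}$, and sum over $t$, $h$, and the at most $\iota$ layers. Use Lemma B.2(b) on each group. Its last term is nonpositive because $\Phi_i\ge0$. With (10) and (15), we obtain
$$\mathcal H\le2\iota\big(\iota^{-5}\mathcal H+C\iota^8bSA+C\iota\,\Xi+C\iota^4\Theta\big)\le C\iota^2\Xi+C\iota^5\Theta .$$
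Thus $\iota^{-5}\mathcal H\le\Xi/2+C\Theta$, and so $\Xi\le C(\Theta+\mathcal B+kW(s_{init}))$. Finally, $r_{z_t}(F)=r_{z_t}(V_t)+\Delta_{t,\bar h}$. The lemma follows from (12) and (13). ∎

**Proposition B.8 (One Phase).** *Let $R=\sum_tc_{z_t}-mF(s_{init})$. Then $\mathbb E(R-C\Theta)_+\le C\delta\Theta$. If $b\ge2B_\star$, the phase doubles $b$ with probability at most $e^{-\iota/2}$.*

*Proof.* By (3),
$$R\le b+\sum_tr_{z_t}(F)+\sum_t\big(F(y_t)-p_{z_t}F\big).$$
Apply Lemma D.1(a) with $\mu=b+b\sqrt{k/L}$. The last sum is at most $\sum_t\sigma_{z_t}^2/\mu+\mu L+Z_1$, where $Z_1\ge0$ and $\mathbb EZ_1\le\mu e^{-L}\le C\delta\Theta$.

On $\mathcal G$, use (E6) and Lemmas B.6 and B.7. Off $\mathcal G$, use (2). Together these give
$$R\le C\Theta+CZ_0+CkW(s_{init})+Z_1+3bk\,\mathbf 1_{\mathcal G^c}.$$
Each term after the first has expectation at most $C\delta\Theta$.

If $b\ge2B_\star$, then on $\mathcal G$ we have $V_{T+1}\le B_\star+b/4<b$. This proves the second claim. ∎

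**Proof of Theorem 1.** Index the phases by $i\ge1$. Then $b_ik_i=2^{i-1}$, so $\iota_i\ge2i$.

**Step 1: Unnecessary doublings are rare.** Call a phase *abnormal* if it doubles $b$ although $b\ge2B_\star$, or doubles $k$ although $k\ge4K+SA\iota^{13}$.

In the second case, $bk\le R+2bm\le R+bk/2$ and $\Theta\le2\iota^{-3}bk$. Hence $(R-C\Theta)_+\ge bk/4$. By Proposition B.8 and Markov's inequality, phase $i$ is abnormal with conditional probability at most
$$C\delta\iota_i^{-3}+e^{-\iota_i/2}\le\delta\iota_i^{-2}\le\delta/(4i^2).$$
The number $Z$ of abnormal phases therefore satisfies
$$\mathbb P(Z>0)\le\delta/2,\qquad\mathbb E4^Z\le\prod_i\big(1+3\delta/(4i^2)\big)\le e^{3/2}.$$

**Step 2: Summing over phases.** From now on $C_0$ is fixed, and $C$ may depend on it. Consider the last normal doubling of each parameter before phase $i$. This shows that
$$b_i\le2^{Z+2}B_\star,\qquad k_i\le2^{Z+1}(4K+SA\iota_i^{13}).$$
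Put $\iota_\star=\log(2SAB_\star K/\delta)$. Then $\iota_i\le C(\iota_\star+Z+\log\iota_i)$, and so $i\le\iota_i\le C(\iota_\star+Z)$. There are thus finitely many phases, each finite, and all $K$ episodes end almost surely.

The product $b_i\sqrt{k_i}$ grows by a factor of at least $\sqrt2$ per phase. So the first terms of the $\Theta_i$ sum geometrically, and the second terms lose at most the number of phases:
$$\sum_i\Theta_i\le C4^Z\Theta_\star,\qquad\Theta_\star=B_\star\sqrt{SAKL}+B_\star SA\,\iota_\star^{11}.$$

**Step 3: Conclusion.** Let $R^{(i)}$ be the variable $R$ of phase $i$. Since $F\le V^\star$ in every phase,
$$R_K\le\sum_iR^{(i)}\le C4^Z\Theta_\star+\sum_i(R^{(i)}-C\Theta_i)_+ .$$
By Proposition B.8, the last sum has expectation at most $C\delta\,\mathbb E\sum_i\Theta_i\le C\delta\Theta_\star$. This gives $\mathbb ER_K\le C\Theta_\star$. Markov's inequality and $\mathbb P(Z>0)\le\delta/2$ give $R_K\le C\Theta_\star$ with probability at least $1-\delta$.

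It remains to remove $K$ from the logarithm. We have
$$\iota_\star\le2\log(2SAB_\star/\delta)+\log_+\frac K{SA},\qquad SA\log_+^{11}\frac K{SA}\le C\sqrt{SAK}.$$
Substituting these into $\Theta_\star$ gives the stated bound. ∎

## C Lower Bound and Cost Perturbation

### C.1 Proof of Theorem 2

We combine geometric arms, as in [9], with a high-probability change of measure in the manner of [10]. Write $B=B_\star$.

Take states $1,\dots,S$ with $s_{init}=1$. At each $s<S$, action $1$ moves to $s+1$ at no cost. Each of the other $N=S(A-1)+1\ge SA/2$ pairs is an *arm*. An arm costs $1$, reaches $g$ with its success probability, and otherwise returns to state $1$. The total cost $P$ of $K$ episodes is the number of pulls.

Under $\mathbb P_0$, let every success probability be $1/B$. Whatever the algorithm, $P$ has mean $KB$ and variance at most $KB^2$. So the event $\mathcal F=\{P\ge KB-2B\sqrt K\}$ has $\mathbb P_0(\mathcal F)\ge3/4$. Some arm has at most $KB/N$ expected pulls.

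Under $\mathbb P_1$, raise that arm's success probability to $(1+\epsilon)/B$, where
$$\epsilon=\tfrac14\sqrt{N\log(1/\delta)/K}\le\tfrac14 .$$
All policies are proper and $V^\star\le B$, so Assumption 1 holds.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. By [14, Lemma 1], for an event determined at an almost surely finite stopping time, $\mathrm{kl}(\mathbb P_0(\mathcal F),\mathbb P_1(\mathcal F))$ is at most the sum over arms of the $\mathbb P_0$-expected number of pulls times the divergence of the arm. We also have $\mathrm{kl}(1/B,(1+\epsilon)/B)\le4\epsilon^2/B$ and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. Hence
$$\tfrac34\log\frac1{\mathbb P_1(\mathcal F)}\le\frac{4K\epsilon^2}N+\log2\le\tfrac7{12}\log\frac1\delta .$$
So $\mathbb P_1(\mathcal F)>\delta$.

In the second instance, $V^\star(s_{init})=B/(1+\epsilon)$. Since $N\log(1/\delta)\ge400$, on $\mathcal F$ we have
$$R_K\ge\tfrac15B\sqrt{NK\log(1/\delta)}-2B\sqrt K\ge\tfrac1{10}B\sqrt{NK\log(1/\delta)} .$$
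The theorem follows from $N\ge SA/2$. ∎

### C.2 Proof of Corollary 3

The perturbed costs are positive. Evaluating an optimal proper policy of the original instance shows that the perturbed optimal value is at most $V^\star+\epsilon T_\star$. So the perturbed instance satisfies Assumption 1 with the bound $B_\star+\epsilon T_\star$. Original costs are no larger than perturbed ones, so $R_K$ exceeds the perturbed regret by at most $K\epsilon T_\star$. Apply Theorem 1. ∎

## D Auxiliary Technical Lemmas

**Lemma D.1 (Time-Uniform Bernstein Bounds).** *Let $\mu,x>0$. Each of the following holds with probability at least $1-e^{-x}$, simultaneously for all $n$.*

*(a) If $X_i$ are martingale differences with $|X_i|\le\mu$ and conditional variances $v_i$, then*
$$\sum_{i\le n}X_i\le\sum_{i\le n}v_i/\mu+\mu x .$$

*(b) If $X_i$ are independent copies of $X$ with $|X|\le\mu$, and $\gamma_i$ are independent $\kappa$-weights with $\kappa\ge1$, independent of the $X_i$, then*
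$$\sum_{i\le n}\gamma_iX_i\le n\mathbb EX+n\mathbb EX^2/\mu+8\kappa\mu x .$$

*Proof.* Both parts use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

For (a), apply $e^y\le1+y+y^2$ at $y=X_i/\mu$.

For (b), Taylor's theorem gives $\mathbb Ee^{y\gamma}=(1-\kappa y)^{-1/\kappa}\le1+y+8\kappa y^2$ for $|y|\le1/(2\kappa)$. With $\theta=1/(8\kappa\mu)$, this yields $\mathbb Ee^{\theta\gamma X}\le\exp(\theta\mathbb EX+\theta\mathbb EX^2/\mu)$. ∎

**Lemma D.2 (The Sample Quartile).** *Let $x\ge1$ be an integer and $\kappa=J=3600x$. Let $X_1,\dots,X_n$ be i.i.d. and centered, with $|X_i|\le b$ and $v=n\mathbb EX_1^2\ge b^2$. For $j\le J$, put $D^j=\sum_i\gamma_i^jX_i$, where the $\gamma_i^j$ are $\kappa$-weights independent of each other and of the $X_i$. There is a variable $\omega\ge0$ such that*
$$-C\sqrt{xv}-Cxb-\omega\ \le\ \mathrm{qt}_jD^j\ \le\ Cxb+\omega,$$
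*and, for every $a>0$,*
$$\mathbb E(\omega-a)_+\le Ce^{-x}\min\{v^{1/2},\ v^{3/2}a^{-2}\}.$$

*Proof.* Let $M=\sum_iX_i$ and $\Sigma=\sum_iX_i^2$. Apply Lemma D.1(a) to $\pm M$ with $\mu=b+\sqrt{v/(4x)}$, and to $\pm(\Sigma-v)$ with $\mu=2b^2$. Except with probability $4e^{-4x}$,
$$|M|\le4\sqrt{xv}+4xb,\qquad|\Sigma-v|\le v/2+8xb^2 .$$
These imply $|M|\le6\sqrt{x\Sigma}+20xb=0.1\sqrt{\kappa\Sigma}+20xb$.

Condition on such data. The variables $D^j-M$ are independent and centered, with variance $\kappa\Sigma$. By Chebyshev's inequality,
$$\mathbb P\big(|D^j-M|>3\sqrt{\kappa\Sigma}\big)\le1/9.\tag{16}$$
We claim that $\mathbb P(D^j\le Cxb)\ge1/3$. If $\Sigma<10^4\kappa b^2$, this follows from (16).

Otherwise we use the Berry–Esseen theorem [16]. For a sum of independent centered variables with total variance one, the distribution function differs from the standard normal one by at most $0.56$ times the sum of the third absolute moments. Here $\mathbb E|\gamma-1|^3\le1+(1+\kappa)(1+2\kappa)\le7\kappa^2$, so the error is at most $7b\sqrt{\kappa/\Sigma}\le0.07$. Therefore
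$$\mathbb P\big(D^j-M\le-0.1\sqrt{\kappa\Sigma}\big)\ge0.46-0.07>1/3 .$$
On this event $D^j\le20xb$, which proves the claim.

Now apply Hoeffding's inequality over $j$. Except with probability $2e^{-2J/144}$, at least $J/4$ indices have $D^j\le Cxb$, and fewer than $J/4$ have $D^j<M-3\sqrt{\kappa\Sigma}$. The asserted bounds thus hold with $\omega=0$ outside an event of probability at most $6e^{-4x}$. On that event, set $\omega=\max_j|D^j|$.

Lemma D.1(b) with $\mu=\sqrt v$ gives $\mathbb P(|D^j|>\sqrt v(1+8\kappa y))\le2e^{-y}$ for all $y>0$. Hence $\mathbb E\max_j|D^j|^6\le Cx^7v^3$. By Cauchy–Schwarz, for $q\in\{1,3\}$,
$$\mathbb E\omega^q\le Ce^{-2x}x^{7/2}v^{q/2}\le Ce^{-x}v^{q/2}.$$
The inequality $(\omega-a)_+\le\min\{\omega,\omega^3/a^2\}$ finishes the proof. ∎
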